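# Community recovery in stochastic block Ornstein–Uhlenbeck processes under arbitrary Lévy noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the latent groups of a $d$-dimensional stochastic block Ornstein–Uhlenbeck (SBOU) process can be recovered without infill asymptotics and without quantitative assumptions on the noise. From equidistant observations with a fixed mesh on $[0,T]$, our algorithm misclassifies a proportion $O_{\mathbb P}(d^2/T+1/\rho_d)$ of the nodes, where $\rho_d$ is the order of the minimal expected degree. This holds for every driving Lévy process for which the sample covariance matrix is invertible. No moment condition or eigenvalue bound is needed. For Brownian noise with any nonsingular covariance matrix, $d^2/T$ improves to $d\log^2T/T$. The resulting time span is optimal up to logarithms, since no method is consistent over the model class when $T=O(d)$. These results strengthen the consistency theorem of Norlyk and Veraart (2026). The proof estimates the transition matrix in a norm defined by the data, and then shows that accuracy in this norm determines the communities.

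## 1 Introduction

The components of a large system may move together because they affect one another or because they receive related shocks. Latent-group models place the groups in the first mechanism. A method for finding them should therefore depend as little as possible on the shocks, which may be heavy-tailed, strongly correlated and of very different sizes.

In discrete time, Guðmundsson and Brownlees (2021) recover the groups of a stochastic-block VAR by spectral clustering of the least-squares estimator. Martin et al. (2026) cluster the sample covariance matrix of a Gaussian VAR. They obtain consistency from a sample size nearly linear in $d$, and exact recovery from a nearly quadratic one. Their main theorems assume isotropic innovations, although they also discuss a relaxation.

In continuous time, Norlyk and Veraart (2026), henceforth NV, introduced the SBOU process
$$
d\mathbf Y_t=-Q\mathbf Y_{t-}\,dt+d\mathbf L_t ,\tag{1.1}
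$$
in which $Q$ is built from a weighted, directed block model. Their Theorem 4.1 bounds the proportion of misclustered nodes by
$$
O\big(f^2+d\log d/\sigma_d^2\big),\tag{1.2}
$$
where $\sigma_d^2/d$ is the order of the minimal expected degree and $f$ bounds the error of a drift estimator. To obtain $f\to0$, they assume fourth moments, eigenvalue bounds, concentration of the sample covariance and several conditions on the jumps. The sufficient sampling conditions they indicate are $T=\omega(d^4\log d)$ in the Brownian case and a mesh of order $o((21d)^{-(d+5)})$. They leave the weakening of the mesh condition open.

Other drift estimators could be inserted into (1.2). Dexheimer and Jeszka (2026) treat discretely observed Lévy-driven processes, and Yang and Shin (2026) treat heavy-tailed autoregressions. Both require more than two moments, and their bounds depend on the conditioning of the noise or of the process. Conditioning also matters in practice. In one of NV's simulation designs, equicorrelated noise lowers the accuracy from 92.6% to 54.2% with two groups. Clustering the covariance matrix does not solve the problem: for Brownian noise with covariance $Q+Q^\top$, the stationary covariance is the identity.

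This paper makes three contributions. First, we bound the error of a Yule–Walker estimator in a norm defined by the data, uniformly over all Lévy processes. Second, we show that the communities can be recovered from such an estimate, however far this norm is from the spectral norm. This gives consistency at a fixed mesh when $T=\omega(d^2)$ for general noise, and when $T=\omega(d\log^2d)$ for Brownian noise. We also remove the logarithm in (1.2) and allow any invertible block matrix, including sender–receiver structures. Third, we show that $T=\omega(d)$ is necessary.

Section 2 sets up the model and Section 3 gives the estimation result. Section 4 presents the algorithm and the main theorem. Section 5 gives the lower bound, and Section 6 concludes. The longer proofs are in the supplementary material.

## 2 The model, notations and key definitions

### 2.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the spectral, Frobenius and Euclidean norms, $\preceq$ for the semidefinite order, and $M^*$ for the conjugate transpose. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$.

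The positive constants $c,C$ may change between occurrences. They depend only on the fixed quantities in Assumption 2.1 and on $\Delta_0$ below. In particular, they never depend on the Lévy process.

### 2.2 The stochastic block Ornstein–Uhlenbeck process

The nodes $1,\dots,d$ form $k$ communities $\mathcal V_1,\dots,\mathcal V_k$, with label map $s$ and membership matrix $\mathbf Z\in\{0,1\}^{d\times k}$. Let $\mathbf B=(b_{lm})\in[0,1]^{k\times k}$ and $\Theta=\operatorname{diag}(\theta_i)$ with $\theta_i\in(0,1]$. Let $W$ be a bounded, possibly signed, random weight with mean $\mu$.

The adjacency matrix $A$ has zero diagonal and independent off-diagonal entries. The entry $A_{ij}$ is a copy of $W$ with probability $\theta_i\theta_jb_{s(i)s(j)}$, and is zero otherwise. Let $D$ be diagonal with $D_{ii}=\sum_j(|A_{ij}|+|A_{ji}|)$. Following NV, put
$$
\Psi=\psi_2D^{-1/2}A^\top D^{-1/2},\qquad Q=\psi_1I+\Psi ,
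$$
using the pseudo-inverse if necessary.

Given $A$, the process $\mathbf Y$ solves (1.1), where $\mathbf L$ is a Lévy process with triplet $(\mathbf b,\Sigma,F)$ and $\mathbf Y_0$ is independent of $\mathbf L$. The triplet is unknown and may depend on $d$ and on $A$. Stationarity is assumed only where stated.

We observe $\mathbf Y$ on a deterministic grid of $[0,T]$ whose mesh $\Delta_{\mathcal P_T}$ is at most a constant $\Delta_0$. Choose $\Delta\in[\Delta_0/2,\Delta_0]$, taking a multiple of the spacing if the grid is equidistant. Let $N=\lfloor T/\Delta\rfloor$, let $t_n$ be a grid point nearest to $n\Delta$, and set
$$
\tau=\max_{n\le N}|t_n-n\Delta|,\qquad \Phi=e^{-\Delta Q},\qquad \phi=e^{-\Delta\psi_1}.
$$
Thus $\tau=0$ on equidistant grids, and $\tau\le\Delta_{\mathcal P_T}$ always.

**Assumption 2.1.**

1. $k$, $\mathbf B$, $\psi_1$, $\psi_2$ and the law of $W$ do not depend on $d$. Moreover, $\mu\ne0$ and $\psi_1>\psi_2/2>0$.
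2. There is a sequence $\sigma_d$ such that $c\sigma_d\le\sum_{i\in\mathcal V_l}\theta_i\le C\sigma_d$ for all $l$, $\min_i\theta_i\ge c\sigma_d/d$, and $\rho_d:=\sigma_d^2/d=\omega(\log d)$.
3. Either $\mathbf B+\mathbf B^\top$ is positive definite, or $\mathbf B$ is invertible and $\Delta_0\psi_2\le2\pi$.

*Remark 2.1.* Assumptions 4.1 and 4.2 of NV, together with their condition $\psi_1>\psi_2$, imply Assumption 2.1 for every $\Delta_0$. The bound on $\Delta_0$ in the second alternative of part 3 prevents aliasing.

**Proposition 2.1.** *Grant Assumption 2.1.*

*(i) For every realisation of $A$, $\|\Psi\|\le\psi_2$ and $\|e^{-tQ}\|\le e^{-(\psi_1-\psi_2/2)t}$ for $t\ge0$. Hence $\|\Phi\|\le r$ for a constant $r<1$.*

*(ii) W.h.p. there are $U\in\mathbb R^{d\times k}$ and $K\in\mathbb R^{k\times k}$ such that*
$$
\|\Phi-\phi I-UKU^\top\|\le C\rho_d^{-1/2},\qquad \|K\|\le2,\qquad|\det K|\ge c,
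$$
*where $U^\top U=I_k$ and $U_{il}=w_i\mathbf Z_{il}$ with $w_i\ge c/\sqrt d$.*

*Proof.* See Appendix B.2. ∎

## 3 Auxiliary estimation result

Put $y_n=\mathbf Y_{t_n}$ for $1\le n\le N$, let $\bar y$ be their mean, and set $y_{N+1}=y_1$. The circular Yule–Walker estimator is
$$
\widehat\Phi=\widehat{\mathbf C}_1\widehat{\mathbf C}_0^{-1},\qquad \widehat{\mathbf C}_h=\sum_{n=1}^N(y_{n+h}-\bar y)(y_n-\bar y)^\top,\quad h=0,1 .
$$
We measure its error in the *data norm*
$$
\|M\|_{\rm dat}=\|\widehat{\mathbf C}_0^{-1/2}M\,\widehat{\mathbf C}_0^{1/2}\|.
$$
This norm is submultiplicative and dominates the spectral radius. By Cauchy–Schwarz, $\|\widehat\Phi\|_{\rm dat}\le1$.

The following condition is used only for irregular grids and for the faster rate.

**Definition 3.1.** Let $q\ge4$ and $\kappa\ge0$. Condition $M(q,\kappa)$ holds if, given $A$, the process $\mathbf Y$ is stationary, $\Gamma=\Sigma+\int zz^\top F(dz)$ is finite, $\mathbf C_\infty=\int_0^\infty e^{-tQ}\Gamma e^{-tQ^\top}dt$ is invertible, and at least one of the following is true:

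- (a) $\int|a^\top z|^qF(dz)\le\kappa^q(a^\top\Gamma a)^{q/2}$ for all $a\in\mathbb R^d$;
- (b) $\int\|z\|_2^qF(dz)\le\kappa^q\big(d\,\lambda_{\min}(\mathbf C_\infty)\big)^{q/2}$.

**Assumption 3.1.** We have $T\ge d$, and one of the following holds with $\varepsilon_d\to0$.

- (i) $\tau=0$, $\widehat{\mathbf C}_0$ is invertible w.h.p., and $\varepsilon_d^2=d^2/T$.
- (ii) $M(4,\kappa)$ holds, and $\varepsilon_d^2=(1+\kappa^4)d^2/T+d\tau$.
- (iii) $M(q,\kappa)$ holds, and $\varepsilon_d^2=(1+\kappa^2T^{2/q})\,d\log^2T/T+d\tau$.

The numbers $q$ and $\kappa$ are deterministic and may depend on $d$.

*Remark 3.1.* In setting (i), invertibility is automatic if $\Sigma$ is positive definite, because the sample then has a density and $N>d$. Some non-degeneracy is unavoidable, since $\mathbf L=0$ allows $\mathbf Y=0$.

**Theorem 3.1.** *Grant Assumptions 2.1 and 3.1. Uniformly in $\alpha\in(0,1]$,*
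$$
\mathbb P\big(\widehat{\mathbf C}_0\text{ is singular or }\|\widehat\Phi-\Phi\|_{\rm dat}>\alpha\big)\le C\varepsilon_d/\alpha+o(1).
$$

*Proof.* See Appendix A.3. ∎

*Remark 3.2.* That self-normalisation compensates for infinite variance is classical for scalar time series (Davis and Resnick, 1986; Mikosch et al., 1995). To obtain uniformity over the noise in growing dimension, we condition on the jump sizes and use only the randomness of the jump times. After normalisation, a Lyapunov identity bounds the trace of the conditional spectral density by $Cd$, whatever the jumps are.

## 4 Community detection algorithm: Methodology and consistency

### 4.1 Methodology

The error in Proposition 2.1 is small in the spectral norm, whereas the error in Theorem 3.1 is small in the data norm. Their sum need not be small in either. We therefore use the *mixed norm*
$$
\|M\|_{\rm mix}=\min\{\|E\|+\|H\|_{\rm dat}:E+H=M\}.
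$$
A matrix $U'\in\mathbb R^{d\times k}$ with orthonormal columns receives the score
$$
\mathcal S(U')=\min_{|\phi'|\le1,\ \|K'\|\le2}\|\widehat\Phi-\phi'I-U'K'U'^\top\|_{\rm mix}.
$$

**Algorithm 1.**

**Input:** The sample $y_1,\dots,y_N$ and the number of groups $k$.

1. Compute $\widehat\Phi$. If $\widehat{\mathbf C}_0$ is singular, return arbitrary labels.
2. For each polynomial $p$ of degree at most $k$ with coefficients in $d^{-1}\mathbb Z\cap[-d,d]$, find
$$
P_p\in\arg\min\{\|p(\widehat\Phi)-P'\|_{\rm mix}:P'=P'^\top\succeq0,\ \operatorname{Tr}P'=k\}.
$$
Let $U_p$ contain orthonormal eigenvectors for the $k$ largest eigenvalues of $P_p$.
3. Let $\widehat U$ be a matrix $U_p$ of smallest score, with rows $\hat u_1,\dots,\hat u_d$.
4. Among subspaces $\mathcal L_1,\dots,\mathcal L_k$, each spanned by one row of $\widehat U$, choose those minimising $\sum_i\min_l\operatorname{dist}(\hat u_i,\mathcal L_l)^2$.

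**Output:** Labels $\hat s(i)\in\arg\min_l\operatorname{dist}(\hat u_i,\mathcal L_l)$.

*Remark 4.1.* The algorithm uses no jump threshold and no model parameter other than $k$. It solves $d^{O(k)}$ semidefinite programs and compares $d^k$ tuples of rows. These counts are polynomial for fixed $k$, but the cost is well above that of NV's single eigendecomposition. Step 2 relaxes the set of projections as in sparse principal component analysis (Vu et al., 2013). Step 4 weights rows by their length, in the spirit of Gao et al. (2018).

### 4.2 Theory

A matrix that is small in the data norm has small eigenvalues, but it may have a large spectral norm. For a symmetric matrix this cannot happen. Since $K$ is invertible, a polynomial maps $\phi I+UKU^\top$ to the symmetric matrix $UU^\top$. The next proposition turns this observation into a deterministic bound that does not involve $\widehat{\mathbf C}_0$.

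**Proposition 4.1.** *Let $U$ and $K$ be as in Proposition 2.1(ii), and let $\widehat{\mathbf C}_0$ be invertible. If $\delta\ge1/d$ and $\|\widehat\Phi-\phi I-UKU^\top\|_{\rm mix}\le\delta$, then*
$$
\|\widehat U\widehat U^\top-UU^\top\|\le C\delta .
$$

*Proof.* See Appendix B.2. ∎

**Definition 4.1.** The misclassification proportion is
$$
\ell(\hat s,s)=\min_\pi d^{-1}|\{i:\hat s(i)\ne\pi(s(i))\}|,
$$
where $\pi$ ranges over the permutations of $\{1,\dots,k\}$.

**Proposition 4.2.** *If $U$ is as in Proposition 2.1(ii), then $\ell(\hat s,s)\le C\|\widehat U\widehat U^\top-UU^\top\|^2$.*

*Proof.* See Appendix B.2. ∎

We can now state the main result.

**Theorem 4.1.** *Grant Assumptions 2.1 and 3.1. For every sequence $M_d\to\infty$, the output of Algorithm 1 satisfies, w.h.p.,*
$$
\ell(\hat s,s)\le C\Big(M_d\,\varepsilon_d^2+\frac d{\sigma_d^2}\Big).
$$
*Hence $\ell(\hat s,s)=O_{\mathbb P}(\varepsilon_d^2+d/\sigma_d^2)$, and the algorithm is consistent.*

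*Proof.* If $M_d\varepsilon_d^2>1$, there is nothing to prove. Otherwise, Theorem 3.1 with $\alpha=M_d^{1/2}\varepsilon_d$ and Proposition 2.1 give, w.h.p.,
$$
\|\widehat\Phi-\phi I-UKU^\top\|_{\rm mix}\le\delta:=M_d^{1/2}\varepsilon_d+C\rho_d^{-1/2}.
$$
Since $\rho_d\le Cd$, we have $\delta\ge1/d$ for large $d$. Now apply Propositions 4.1 and 4.2. ∎

*Remark 4.2.* On an equidistant grid with bounded mesh, the following time spans suffice. In each row $\Sigma$ is an arbitrary positive definite matrix. The last three rows concern the stationary process.

| Noise | Sufficient time span |
|---|---|
| Any drift and any Lévy measure | $T=\omega(d^2)$ |
| $M(q,\kappa)$ with fixed $q>4$ and fixed $\kappa$ | $T^{1-2/q}=\omega(d\log^2T)$ |
| Brownian motion plus centred Gaussian jumps at rate one | $T=\omega(d\log^3d)$ |
| Brownian motion | $T=\omega(d\log^2d)$ |

The third row uses condition (a) with $q=\log T$ and $\kappa=\sqrt q$, and the fourth uses $\kappa=0$. The last three rows remain valid on irregular grids of mesh $o(1/d)$.

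*Remark 4.3.* The conditions under which NV obtain $f\to0$ fall within setting (ii). They assume $\int\|z\|_2^4F(dz)=O(d^2)$ and a positive lower bound on the eigenvalues of a matrix that they express as $\int_0^\infty e^{-tQ}\Sigma e^{-tQ^\top}dt\preceq\mathbf C_\infty$. This gives condition (b) with bounded $\kappa$. With the same expression, their explicit $f$ satisfies $f^2\ge cd^2/T$, and their mesh conditions give $d\tau=o(1/d)$. In their setting, our bound is therefore $O_{\mathbb P}(f^2+d/\sigma_d^2)$.

*Remark 4.4.* The logarithm in (1.2) can also be removed for NV's own algorithm, under the hypotheses of their theorem. By (B.1) below, $\Psi+\Psi^\top$ is within $C\rho_d^{-1/2}$ of $U(K_0+K_0^\top)U^\top$. The $k$ nonzero eigenvalues of this matrix are bounded away from zero, and normalising the rows of $U$ gives $\mathbf Z$. Their Davis–Kahan and $k$-means argument, applied to this matrix, yields $O(f^2+d/\sigma_d^2)$. The order $1/\rho_d$ is the usual one for spectral clustering of an observed graph (Lei and Rinaldo, 2015).

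## 5 A lower bound on the time span

Consider the submodel with even $d$, two communities of equal size, $\mathbf B=I_2$, $\Theta=I$ and $W=1$. Let $\mathbf Y$ be stationary and driven by a standard Brownian motion. This submodel satisfies Assumption 2.1 and the graph assumptions of NV.

**Proposition 5.1.** *In this submodel, for $d\ge8$, every estimator $\hat s$ based on the whole path $(\mathbf Y_t)_{t\le T}$ satisfies*
$$
\max_s\mathbb E_s\,\ell(\hat s,s)\ge c\,e^{-CT/d}.
$$

*Proof.* See Appendix B.2. ∎

*Remark 5.1.* No consistency theorem covering the model class can therefore allow $T=O(d)$. The statement does not concern each sparsity level separately. The proof uses Assouad's method, which Chevallier and Ost (2024) also apply to community detection from binary time series.

## 6 Conclusion

The communities of an SBOU process can be recovered at a fixed sampling frequency, with guarantees that do not depend on the tails or the conditioning of the noise. For Brownian noise, the time span we require is within a factor $\log^2d$ of the necessary one, uniformly over all nonsingular covariance matrices.

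Several questions remain open. For noise without moments, our bounds leave a gap between $d$ and $d^2$. Irregular grids are covered only under a moment condition and with mesh $o(1/d)$. We also do not know whether exact recovery is possible uniformly over the noise.

# Supplementary material

## A Proofs of the estimation theory

### A.1 Preliminaries and notation

We use two matrix Bernstein inequalities for finitely many independent centred random matrices $Z_i$.

**(T1)** (Tropp, 2015, Theorem 6.1.1.) Suppose the $Z_i$ are complex $d_1\times d_2$ matrices with $\|Z_i\|\le L$, and that $\|\sum\mathbb EZ_iZ_i^*\|$ and $\|\sum\mathbb EZ_i^*Z_i\|$ are at most $v$. Then
$$
\mathbb E\Big\|\sum Z_i\Big\|\le\sqrt{2v\log(d_1+d_2)}+\tfrac13L\log(d_1+d_2).
$$

**(T2)** (Tropp, 2012, Theorem 1.4.) Suppose the $Z_i$ are symmetric $d\times d$ matrices with $Z_i\preceq I$ and $\|\sum\mathbb EZ_i^2\|\le v$. Then, for $x\ge0$,
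$$
\mathbb P\Big(\lambda_{\max}\Big(\sum Z_i\Big)\ge x\Big)\le d\exp\Big(-\frac{x^2/2}{v+x/3}\Big).
$$

We also note that
$$
\|\widehat\Phi-\Phi\|_{\rm dat}=\sup_{a,a'\ne0}\frac{a^\top(\widehat{\mathbf C}_1-\Phi\widehat{\mathbf C}_0)a'}{(a^\top\widehat{\mathbf C}_0a)^{1/2}(a'^\top\widehat{\mathbf C}_0a')^{1/2}} .\tag{A.1}
$$
This quantity is unchanged by translating the sample. It is also unchanged by an invertible change of coordinates $y_n\mapsto My_n$, $\Phi\mapsto M\Phi M^{-1}$.

For $z\in\mathbb R^d$, put
$$
G(z)=\sum_{j\ge0}\Phi^jzz^\top(\Phi^j)^\top,\qquad \mathsf K(z)=[z,\Phi z,\dots,\Phi^{N-1}z].
$$
Then $\mathsf K(z)\mathsf K(z)^\top\preceq G(z)$.

### A.2 A helpful lemma

**Lemma A.1.** *Let $\Phi$ have spectral radius at most $r<1$, and let $N\ge2$. Fix $y_0,b,z_1,\dots,z_m\in\mathbb R^d$. Let $\nu_1,\dots,\nu_m$ be independent and uniform on $\{1,\dots,N\}$, and define*
$$
y_n=\Phi y_{n-1}+b+\sum_{i=1}^mz_i\mathbf 1\{\nu_i=n\},\qquad1\le n\le N .
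$$
*Put $V_1=\sum_{i=1}^mG(z_i)$, and let $\lambda\ge0$ satisfy $G(z_i)\preceq\lambda V_1$ for all $i$. Set*
$$
\beta_1=d/\sqrt N,\qquad\beta_2=(\lambda+d/N)^{1/2}\log N,\qquad\beta=\min(\beta_1,\beta_2).
$$
*For $\alpha\in(0,1]$, with probability at least $1-C\beta/\alpha$, we have $\widehat{\mathbf C}_0\succeq V_1/2$ and, if $\widehat{\mathbf C}_0$ is invertible, $\|\widehat\Phi-\Phi\|_{\rm dat}\le\alpha$. Here $C$ depends only on $r$.*

*Proof.* We may assume that $\beta\le1$ and that $N\ge C_0d$ for a large constant $C_0$. Otherwise the claim holds by enlarging $C$.

*Step 1: normalisation.* Put $X_n=y_n-(I-\Phi)^{-1}(b+N^{-1}\sum_{i\ge1}z_i)$. Then
$$
X_n=\Phi X_{n-1}+\sum_{i\ge1}z_i\big(\mathbf 1\{\nu_i=n\}-N^{-1}\big).\tag{A.2}
$$
We treat the initial value as one more jump by setting $z_0=\Phi X_0$, $\nu_0=1$ and $V=V_1+G(z_0)$.

The range of $V$ is $\Phi$-invariant and contains $X_1,\dots,X_N$. Restricting to it can only lower $d$, so we may assume that $V$ is invertible. By (A.1), we may then take $V=I$. The definition of $V$ gives
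$$
\sum_{i\ge0}z_iz_i^\top=I-\Phi\Phi^\top .\tag{A.3}
$$
In particular, $\|\Phi\|\le1$ and $\|z_0\|_2\le1$. Also $\|G(z_0)\|\le1$, and $\|G(z_i)\|\le\lambda$ for $i\ge1$.

For $|\zeta|=(1+r)/2$, the singular values of $\zeta I-\Phi$ are at most $2$, and their product is at least $((1-r)/2)^d$. Hence $\|(\zeta I-\Phi)^{-1}\|\le(4/(1-r))^d$. Cauchy's formula yields $\|\Phi^n\|\le\min(1,e^{Cd-cn})$. Therefore
$$
\sum_{n\ge0}\|\Phi^n\|^2\le Cd,\qquad\sum_{n\ge N-1}\|\Phi^n\|\le1/N .\tag{A.4}
$$

Let $R_\omega=(I-e^{-\mathrm i\omega}\Phi)^{-1}$ and $\mathsf f(\omega)=\sum_{i\ge0}R_\omega z_iz_i^\top R_\omega^*$. Then $\mathsf f(\omega)=R_\omega+R_\omega^*-I$. Indeed, multiplying this identity by $R_\omega^{-1}$ on the left and by its adjoint on the right gives (A.3). The eigenvalues of $R_\omega$ have modulus at most $1/(1-r)$, so
$$
\sum_{i\ge0}\|R_\omega z_i\|_2^2=\operatorname{Tr}\mathsf f(\omega)\le Cd\qquad\text{for all real }\omega.\tag{A.5}
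$$

*Step 2: Fourier decomposition.* Let $\Omega=\{2\pi j/N:1\le j<N\}$. For $\omega\in\Omega$, (A.2) gives
$$
\sum_{n=1}^Ne^{-\mathrm in\omega}X_n=\sum_{i\ge0}e^{-\mathrm i\nu_i\omega}R_\omega z_i-e^{-\mathrm i\omega}R_\omega\Phi X_N .
$$
Let $\mathsf X_i$ and $\mathsf X_{\rm end}$ be the matrices whose columns, indexed by $\omega\in\Omega$, are $N^{-1/2}e^{-\mathrm i\nu_i\omega}R_\omega z_i$ and $N^{-1/2}e^{-\mathrm i\omega}R_\omega\Phi X_N$. The $\mathsf X_i$ with $i\ge1$ are independent and centred, and $\mathsf X_0$ is deterministic.

Put $\mathsf X=\sum_{i\ge0}\mathsf X_i$ and $\mathsf D=\operatorname{diag}(e^{\mathrm i\omega})$. By Parseval's identity,
$$
\widehat{\mathbf C}_h=(\mathsf X-\mathsf X_{\rm end})\mathsf D^h(\mathsf X-\mathsf X_{\rm end})^*.\tag{A.6}
$$
Separating equal and unequal indices gives
$$
\mathsf X\mathsf D^h\mathsf X^*=\frac1N\sum_{\omega\in\Omega}e^{\mathrm ih\omega}\mathsf f(\omega)+\mathsf O_h,\qquad \mathsf O_h=\sum_{i\ne j}\mathsf X_i\mathsf D^h\mathsf X_j^* .
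$$
Now expand $\mathsf f(\omega)=\sum_{j\ge0}e^{-\mathrm ij\omega}\Phi^j+\sum_{j\ge1}e^{\mathrm ij\omega}(\Phi^j)^\top$. By (A.4), the average of $e^{\mathrm ih\omega}\mathsf f(\omega)$ over $\Omega\cup\{0\}$ is within $2/N$ of $\Phi^h$. By (A.5), omitting $\omega=0$ costs at most $Cd/N$. Thus, for $h=0,1$,
$$
\Big\|\frac1N\sum_{\omega\in\Omega}e^{\mathrm ih\omega}\mathsf f(\omega)-\Phi^h\Big\|\le\frac{Cd}N,\qquad\|\mathsf X\|^2\le C+\|\mathsf O_0\|.\tag{A.7}
$$

On $\Omega$ we have $R_\omega=(I-\Phi^N)^{-1}\sum_{j<N}e^{-\mathrm ij\omega}\Phi^j$. Hence $\mathsf X_i$ equals $(I-\Phi^N)^{-1}\mathsf K(z_i)$ times a contraction, and similarly for $\mathsf X_{\rm end}$. It follows that
$$
\|\mathsf X_0\|\le2,\qquad\|\mathsf X_i\|\le2\sqrt\lambda\quad(i\ge1),\qquad\|\mathsf X_{\rm end}\|\le2\|\mathsf K(\Phi X_N)\|.\tag{A.8}
$$
Finally, (A.2) gives
$$
\Phi X_N=\Phi^Nz_0+\sum_{i\ge1}\big(\Phi^{N+1-\nu_i}z_i-\mathbb E\,\Phi^{N+1-\nu_i}z_i\big).\tag{A.9}
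$$
Let $\xi=\|\mathsf O_0\|+\|\mathsf O_1\|+\|\mathsf X_{\rm end}\|+d/N$. The next two steps show that $\mathbb E\xi\le C\beta$.

*Step 3: $\mathbb E\xi\le C\beta_1$.* Given two distinct unordered pairs of indices, some index $i\ge1$ belongs to exactly one of them. The corresponding terms of $\mathsf O_h$ are therefore orthogonal in $L^2$. For $i\ne j$, the difference $\nu_i-\nu_j$ is uniform modulo $N$, so
$$
\mathbb E\|\mathsf X_i\mathsf D^h\mathsf X_j^*\|_F^2=N^{-2}\sum_{\omega\in\Omega}\|R_\omega z_i\|_2^2\|R_\omega z_j\|_2^2 .
$$
Together with (A.5), this gives
$$
\mathbb E\|\mathsf O_h\|_F^2\le2N^{-2}\sum_{\omega\in\Omega}(\operatorname{Tr}\mathsf f(\omega))^2\le Cd^2/N.
$$

By (A.9), $\mathbb E\|\Phi X_N\|_2^2\le N^{-2}+N^{-1}\operatorname{Tr}V\le2d/N$. By (A.4), $\|\mathsf K(z)\|^2\le Cd\|z\|_2^2$ for every $z$. Hence (A.8) gives $\mathbb E\|\mathsf X_{\rm end}\|^2\le Cd^2/N$.

*Step 4: $\mathbb E\xi\le C\beta_2$ when $\beta_2\le1$.* We start with $\mathsf X_{\rm end}$. Put $Z_i=\Phi^{N+1-\nu_i}\mathsf K(z_i)$ for $i\ge1$. By (A.9),
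$$
\mathsf K(\Phi X_N)=\Phi^N\mathsf K(z_0)+\sum_{i\ge1}(Z_i-\mathbb EZ_i).
$$
We have $\|Z_i\|\le\sqrt\lambda$ and
$$
\sum_i\mathbb EZ_iZ_i^\top\preceq N^{-1}\sum_{n\ge1}\Phi^n(\Phi^n)^\top\preceq(Cd/N)I.
$$
For a unit vector $g=(g_0,\dots,g_{N-1})$, Plancherel's theorem on $\mathbb Z$ and (A.5) give
$$
\sum_i\mathbb E\|Z_ig\|_2^2\le\frac1N\sum_i\sum_{n\ge1}\Big\|\sum_jg_j\Phi^{n+j}z_i\Big\|_2^2\le\frac1{2\pi N}\int_0^{2\pi}\Big|\sum_jg_je^{\mathrm ij\omega}\Big|^2\operatorname{Tr}\mathsf f(\omega)\,d\omega\le\frac{Cd}N .
$$
Centring does not increase either variance. Thus (T1), (A.4) and (A.8) yield $\mathbb E\|\mathsf X_{\rm end}\|\le C\beta_2$.

For $\mathsf O_h$ we use decoupling by a random subset (see Vershynin, 2018, Section 6.1). For $\mathcal I\subseteq\{1,\dots,m\}$, put $\mathsf X_{\mathcal I}=\sum_{i\in\mathcal I}\mathsf X_i$, and let $\mathcal I^c$ be the complement in $\{1,\dots,m\}$. Let $\mathsf X'$ be either $\mathsf X_0$ or $\mathsf X_{\mathcal I^c}$. Denote its columns by $x'_\omega$, and put $\gamma=\max_\omega\|x'_\omega\|_2$.

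Condition on $\mathsf X'$. For $h\in\{-1,0,1\}$, the matrices $Z_i'=\mathsf X_i\mathsf D^h\mathsf X'^*$, $i\in\mathcal I$, are independent and centred, with norm at most $2\sqrt\lambda\|\mathsf X'\|$. By (A.7) and (A.5),
$$
\sum_{i\in\mathcal I}\mathbb EZ_i'Z_i'^*\preceq\frac1N\sum_\omega\|x'_\omega\|_2^2\,\mathsf f(\omega)\preceq C\gamma^2I,
$$
$$
\sum_{i\in\mathcal I}\mathbb EZ_i'^*Z_i'\preceq\frac1N\sum_\omega\operatorname{Tr}\mathsf f(\omega)\,x'_\omega x_\omega'^*\preceq\frac{Cd}N\|\mathsf X'\|^2I .
$$

By (A.5), $\mathbb E\|x'_\omega\|_2\le C\sqrt{d/N}$. Changing one $\nu_j$ changes $\|x'_\omega\|_2$ by at most $2N^{-1/2}\|R_\omega z_j\|_2$, and the squares of these numbers sum to at most $Cd/N$. The bounded differences inequality and a union bound over $\Omega$ give $\mathbb E\gamma\le C\sqrt{d\log N/N}$. Hence (T1) yields
$$
\mathbb E\|\mathsf X_{\mathcal I}\mathsf D^h\mathsf X'^*\|\le C\beta_2(1+\mathbb E\|\mathsf X'\|).\tag{A.10}
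$$

Let $a=\max_{h=0,1}\mathbb E\|\mathsf O_h\|$, which is finite. Jensen's inequality, (A.7) and (A.8) give
$$
\mathbb E\|\mathsf X'\|\le2+\mathbb E\|\mathsf X\|\le C+\sqrt a.
$$
The part of $\mathsf O_h$ with $i,j\ge1$ is four times the average of $\mathsf X_{\mathcal I}\mathsf D^h\mathsf X_{\mathcal I^c}^*$ over all $\mathcal I$. The two parts containing the index $0$ are, up to an adjoint, of the form in (A.10). Therefore $a\le C\beta_2(1+\sqrt a)$. Since $\beta_2\le1$, it follows that $a\le C\beta_2$.

*Step 5: conclusion.* If $\xi\le1$, then (A.6) and (A.7) give $\|\widehat{\mathbf C}_h-\Phi^h\|\le C\xi$ for $h=0,1$. On the event $\xi\le c\alpha$, we thus have $\widehat{\mathbf C}_0\succeq I/2\succeq V_1/2$ and
$$
\|\widehat\Phi-\Phi\|_{\rm dat}\le2\|\widehat{\mathbf C}_1-\Phi\widehat{\mathbf C}_0\|\le\alpha .
$$
Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 3.1

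We condition on $A$ throughout. In Steps 1–3 we also condition on $\mathbf Y_0$, and we compute all estimators from the equidistant sample $(\mathbf Y_{n\Delta})_{1\le n\le N}$. Let
$$
\mathcal B_\alpha=\{\widehat{\mathbf C}_0\text{ is invertible and }\|\widehat\Phi-\Phi\|_{\rm dat}>\alpha\}.
$$

*Step 1: compound Poisson noise.* Suppose that $\mathbf L$ is a compound Poisson process with drift. List its jumps in $(0,N\Delta]$ in random order. Write their sizes as $\zeta_i$ and their times as $\nu_i\Delta-\varsigma_i$, with $\varsigma_i\in[0,\Delta)$.

Given the number of jumps and all pairs $(\zeta_i,\varsigma_i)$, the $\nu_i$ are independent and uniform on $\{1,\dots,N\}$. By variation of constants, Lemma A.1 applies with $z_i=e^{-\varsigma_iQ}\zeta_i$. Hence
$$
\mathbb P(\mathcal B_\alpha)\le Cd/(\alpha\sqrt N).\tag{A.11}
$$

*Step 2: use of the moment condition.* Assume $M(q,\kappa)$, and choose coordinates in which $\mathbf C_\infty=I$. Then $Q+Q^\top=\Gamma\succeq0$, so every $e^{-tQ}$ is a contraction. Put $J=\sum_{j\ge0}(\Phi^j)^\top\Phi^j$. We claim that
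$$
\Big(\int(z^\top Jz)^{q/2}F(dz)\Big)^{2/q}\le C\kappa^2d.\tag{A.12}
$$

Under (b), express the quadratic form in the original coordinates. It equals
$$
\sum_{j\ge0}\|\mathbf C_\infty^{-1/2}\Phi^jz\|_2^2\le C\|z\|_2^2/\lambda_{\min}(\mathbf C_\infty),
$$
and (A.12) follows.

Under (a), write $J=\sum_la_la_l^\top$. Minkowski's inequality bounds the left side of (A.12) by
$$
\kappa^2\operatorname{Tr}(J\Gamma)=\kappa^2\sum_{j\ge0}\chi(j\Delta),\qquad\chi(t)=\|e^{-tQ}\Gamma^{1/2}\|_F^2.
$$
The function $\chi$ is non-increasing, with $\chi(0)=2\operatorname{Tr}Q=2\psi_1d$ and $\int_0^\infty\chi=d$. The sum is therefore at most $2\psi_1d+d/\Delta$, which proves (A.12).

With $u=1+C\kappa^2dT^{2/q}$, we thus have
$$
T\int(z^\top Jz)^{q/2}F(dz)<u^{q/2}.\tag{A.13}
$$

Now consider any compound Poisson process with drift that has the same $\Gamma$ and satisfies (A.13). In the notation of Step 1, put $g_i=\operatorname{Tr}G(z_i)$. Then $g_i\le\zeta_i^\top J\zeta_i$, so $\mathbb E\sum_ig_i^{q/2}\le u^{q/2}$. In particular, $\mathbb E\max_ig_i\le u$.

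The matrices $H_n=\sum_{i:\nu_i=n}G(z_i)$ are independent, have mean $\mathbf C_\infty=I$, and sum to $V_1$. The variance formula for Poisson sums gives
$$
\sum_n\mathbb E(H_n-I)^2=\mathbb E\sum_iG(z_i)^2 .\tag{A.14}
$$
Let $\mathcal E=\{V_1\succeq NI/2\}$.

In setting (ii), the trace of (A.14) is at most $u^2$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le4u^2/N^2\le C\varepsilon_d^2$. Also, $\beta_1\le C\varepsilon_d$.

In setting (iii), $u\le C\varepsilon_d^2N/\log^2N\le N$ for large $d$. The terms of (A.14) with $g_i\le u$ contribute at most $uN$ in norm. Since $q\ge4$, the others contribute at most $u^{2-q/2}\,\mathbb E\sum_ig_i^{q/2}\le u^2$. Applying (T2) to $I-H_n$ gives
$$
\mathbb P(\mathcal E^c)\le de^{-cN/u}\le C\varepsilon_d .
$$
On $\mathcal E$ we may take $\lambda=2\max_ig_i/N$ in Lemma A.1. Then
$$
\mathbb E[\beta_2\mathbf 1_{\mathcal E}]\le\big((2u+d)/N\big)^{1/2}\log N\le C\varepsilon_d.
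$$

In both settings, Lemma A.1 therefore yields
$$
\mathbb P\big(\mathcal B_\alpha\cup\{\lambda_{\min}(\widehat{\mathbf C}_0)<N/4\}\big)\le C\varepsilon_d/\alpha .\tag{A.15}
$$

*Step 3: general Lévy noise.* Keep $d$ and $T$ fixed. For $\eta\in(0,1)$, put $\Sigma_\eta=\Sigma+\int_{\|z\|_2\le\eta}zz^\top F(dz)$ and
$$
F_\eta=F|_{\{\|z\|_2>\eta\}}+\eta^{-2}\sum_{j=1}^d\delta_{\eta\Sigma_\eta^{1/2}e_j},
$$
where $e_j$ are the coordinate vectors and atoms at zero are discarded. The Lévy process with triplet $(\mathbf b,0,F_\eta)$ is compound Poisson with drift.

By Taylor expansion, its characteristic exponent $\Xi_\eta$ converges locally uniformly to that of $\mathbf L$ as $\eta\to0$. The innovations of the sampled process are independent, with characteristic function
$$
a\mapsto\exp\int_0^\Delta\Xi_\eta(e^{-tQ^\top}a)\,dt.
$$
Hence the samples converge in distribution.

When $\Gamma$ is finite, $\int zz^\top F_\eta(dz)=\Gamma$. The new atoms add $O(\eta^{q-2})$ to the integral in (A.13), so (A.13) persists for small $\eta$.

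The events in (A.11) and (A.15) are open subsets of the sample space $\mathbb R^{dN}$. By the portmanteau theorem, (A.11) holds for every Lévy process, and (A.15) holds in settings (ii) and (iii). This proves the theorem in setting (i).

*Step 4: irregular grids.* In settings (ii) and (iii), remove the conditioning on $\mathbf Y_0$. In coordinates with $\mathbf C_\infty=I$, stationarity gives
$$
\mathbb E\sum_n\|\mathbf Y_{t_n}-\mathbf Y_{n\Delta}\|_2^2=2\sum_n\operatorname{Tr}\big(I-e^{-|t_n-n\Delta|Q}\big)\le CNd\tau .
$$
Here the traces are bounded in the original coordinates, using Proposition 2.1(i). By Markov's inequality, the sum of squared distances is at most $\alpha^2N$, except with probability $C\varepsilon_d/\alpha$.

Suppose that this bound holds and that the event in (A.15) does not occur. Change coordinates once more, so that the equidistant sample has $\widehat{\mathbf C}_0=I$. Its centred data matrix then has norm one, and the centred data matrix of the actual sample differs from it by at most $2\alpha$ in norm. Moreover, $\|\Phi\|\le1+\alpha$.

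Passing to the actual sample thus changes each $\widehat{\mathbf C}_h$ by at most $C\alpha$. For $\alpha\le c$, the new $\widehat{\mathbf C}_0$ is invertible, and the new value of (A.1) is at most $C\alpha$. Replacing $\alpha$ by a small constant multiple of itself finishes the proof. ∎

## B Proofs: Main section

### B.1 A helpful lemma

Parts (iii) and (iv) below use the eigenvalue exclusion argument of Bauer and Fike (1960). Kahan (1975) shows that a non-Hermitian perturbation of a general Hermitian matrix can cost a factor $\log d$. The rank and sign restrictions here avoid that loss.

**Lemma B.1.** *Let $\widehat{\mathbf C}_0$ be invertible.*

*(i) $|\operatorname{Tr}M|\le d\|M\|_{\rm mix}$ for every $M$.*

*(ii) If $\|M\|\le3$ and $\|M-\widehat\Phi\|_{\rm mix}\le1$, then $\|M^j-\widehat\Phi^j\|_{\rm mix}\le j4^{j-1}\|M-\widehat\Phi\|_{\rm mix}$ for $j\ge1$.*

*(iii) If $P$ is an orthogonal projection of rank $k$, and $P'\succeq0$ is symmetric with trace $k$, then $\|P'-P\|\le2k^2\|P'-P\|_{\rm mix}$.*

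*(iv) Suppose that $\|S\|\le C_1$ and that the ranges of $S$ and $S^\top$ lie in a common subspace of dimension at most $2k$. Then $|\operatorname{Tr}S|\le C\|S\|_{\rm mix}^{1/(2k)}$, where $C$ depends only on $k$ and $C_1$.*

*Proof.* Both the spectral norm and the data norm dominate the spectral radius. This gives (i).

For (ii), take an optimal decomposition $M-\widehat\Phi=E+H$, and put $M_1=M-E=\widehat\Phi+H$. Then $\|M_1\|\le4$ and $\|M_1\|_{\rm dat}\le2$. Telescoping in each norm gives
$$
\|M^j-M_1^j\|\le j4^{j-1}\|E\|,\qquad\|M_1^j-\widehat\Phi^j\|_{\rm dat}\le j2^{j-1}\|H\|_{\rm dat}.
$$
Adding these bounds proves (ii).

For the remaining parts, write $S=E+H$ with $\|E\|,\|H\|_{\rm dat}\le\eta:=\|S\|_{\rm mix}$. All eigenvalues of $H$ have modulus at most $\eta$. Suppose that $\eta\|(\zeta I-S)^{-1}\|<1$ for all $\zeta$ on some line or circle. Then no matrix $S-tE$ with $t\in[0,1]$ has an eigenvalue on that curve. By continuity, $S$ and $H$ have equally many eigenvalues on each side of it.

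For (iii), let $S=P'-P$ and $a=-\lambda_{\min}(S)$. The quadratic form of $S$ is non-negative on $\ker P$, so $S$ has at most $k$ negative eigenvalues. Since $\operatorname{Tr}S=0$, we have $\|S\|\le ka$.

Suppose that $a>2k\eta$. The negative eigenvalues divide $[-a,0]$ into at most $k$ intervals. The midpoint $x$ of the longest is at distance more than $\eta$ from zero and from the spectrum of $S$. As $S$ is symmetric, the observation above applies to the line $\operatorname{Re}\zeta=x$. Thus $H$ has an eigenvalue with real part below $x<-\eta$, a contradiction. Hence $a\le2k\eta$, which proves (iii).

For (iv), let $a$ be the spectral radius of $S$, and assume $a>0$. There are at most $2k$ nonzero eigenvalues. Choose $x\in(0,a)$ at distance at least $a/(4k)$ from zero and from their moduli, and let $|\zeta|=x$.

On the given subspace, the singular values of $\zeta I-S$ are at most $2C_1$, and its eigenvalues have modulus at least $a/(4k)$. On the orthogonal complement, $S$ vanishes. The singular values and the moduli of the eigenvalues have the same product, so $\|(\zeta I-S)^{-1}\|\le Ca^{-2k}$.

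Thus either $C\eta a^{-2k}\ge1$, or $H$ has an eigenvalue outside the circle and $\eta\ge a/(4k)$. In both cases $a^{2k}\le C\eta$. Finally, $|\operatorname{Tr}S|\le2ka$. ∎

### B.2 Proofs

*Proof of Proposition 2.1.* For $x\in\mathbb C^d$,
$$
|x^*\Psi x|\le\frac{\psi_2}2\sum_{i,j:A_{ji}\ne0}|A_{ji}|\Big(\frac{|x_i|^2}{D_{ii}}+\frac{|x_j|^2}{D_{jj}}\Big)\le\frac{\psi_2}2\|x\|_2^2 .
$$
The numerical radius of $\Psi$ is thus at most $\psi_2/2$. Hence $\|\Psi\|\le\psi_2$ and $Q+Q^\top\succeq(2\psi_1-\psi_2)I$, which gives (i).

For (ii), note that $\mathbf B$ is invertible under either alternative, so each of its rows has a positive entry. Hence $\mathbb ED_{ii}$ lies between two constant multiples of $\theta_i\sigma_d$, and $\theta_i\sigma_d\ge c\rho_d$. By Chernoff's inequality and a union bound, w.h.p.
$$
c\theta_i\sigma_d\le D_{ii}\le C\theta_i\sigma_d\qquad\text{for all }i.
$$

We use Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016). Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centred and bounded by $L$. If $\sum_j\mathbb EX_{ij}^2\le v$ for all $i$, then
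$$
\mathbb P(\|X\|\ge C\sqrt v+x)\le ne^{-cx^2/L^2},\qquad x\ge0.
$$
The matrix $(\sigma_d\Theta)^{-1/2}(A-\mathbb EA)(\sigma_d\Theta)^{-1/2}$ has independent entries that are bounded by $C/\rho_d$ and have variance at most $C/\sigma_d^2$. Apply the inequality to its symmetric dilation, with $v=C/\rho_d$ and $x=\rho_d^{-1/2}$. Its norm is then at most $C\rho_d^{-1/2}$ w.h.p.

The matrix $\mathbb EA$ differs from $\mu\Theta\mathbf Z\mathbf B\mathbf Z^\top\Theta$ only on the diagonal. After the same normalisation, this difference has norm at most $C/\sigma_d\le C\rho_d^{-1/2}$.

Write $D^{-1/2}\Theta\mathbf Z=U\Lambda$, where $\Lambda$ is positive and diagonal with
$$
\Lambda_{ll}^2=\sum_{i\in\mathcal V_l}\theta_i^2/D_{ii}\in[c,C].
$$
Then $U$ has the required form, since $w_i^2\ge c\theta_i/\sigma_d\ge c/d$. Combining the preceding bounds gives
$$
\|\Psi-UK_0U^\top\|\le C\rho_d^{-1/2},\qquad K_0=\psi_2\mu\Lambda\mathbf B^\top\Lambda .\tag{B.1}
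$$

Put $K=\phi(e^{-\Delta K_0}-I_k)$, so that $\phi e^{-\Delta UK_0U^\top}=\phi I+UKU^\top$. The matrix exponential is Lipschitz on bounded sets, so (B.1) gives the stated approximation of $\Phi$. It also gives $\|K\|\le\|\Phi\|+\phi+o(1)\le2$ for large $d$.

It remains to bound $|\det K|=\phi^k\prod_\zeta|e^{-\Delta\zeta}-1|$ from below, where $\zeta$ runs over the eigenvalues of $K_0$. If $\mathbf B+\mathbf B^\top$ is positive definite, then $|\operatorname{Re}\zeta|\ge c$. Under the other alternative, $\|K_0^{-1}\|\le C$, the numerical radius bound and (B.1) give $c\le|\Delta\zeta|\le\pi+o(1)$. In both cases $|e^{-\Delta\zeta}-1|\ge c$. ∎

*Proof of Proposition 4.1.* Write $P=UU^\top$ and $M=UKU^\top$. Two orthogonal projections are at distance at most one, so we may assume that $\delta$ is below a small constant.

*Step 1: some candidate has a small score.* Define
$$
p_*(x)=1-\frac{\det(K+(\phi-x)I_k)}{\det K}.
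$$
This polynomial has degree $k$ and bounded coefficients. We have $p_*(\phi)=0$ and, by the Cayley–Hamilton theorem, $p_*(\phi I_k+K)=I_k$. Thus $p_*(\phi I+M)=P$.

Round the coefficients of $p_*$ to obtain a polynomial $p$ in the list of Algorithm 1. Lemma B.1(ii), together with $\|\widehat\Phi\|_{\rm dat}\le1$ and $\delta\ge1/d$, gives $\|p(\widehat\Phi)-P\|_{\rm mix}\le C\delta$. Since $P$ is feasible in the program defining $P_p$, we obtain $\|P_p-P\|_{\rm mix}\le C\delta$. By Lemma B.1(iii), $\|P_p-P\|\le C\delta$.

Let $P_1=U_pU_p^\top$. Weyl's inequality gives $\|P_1-P_p\|\le\|P_p-P\|$, so $\|P_1-P\|\le C\delta$. Take $\phi'=\phi$ and $K'=U_p^\top MU_p$ in the score. Since $M=PMP$,
$$
\mathcal S(\widehat U)\le\mathcal S(U_p)\le\delta+\|PMP-P_1MP_1\|\le C\delta .
$$

*Step 2: a small score identifies the subspace.* Let $\phi'$ and $K'$ attain $\mathcal S(\widehat U)$, and put $M'=\widehat UK'\widehat U^\top$. Then
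$$
\|(\phi-\phi')I+M-M'\|_{\rm mix}\le C\delta .
$$
As $|\operatorname{Tr}(M-M')|\le4k$, Lemma B.1(i) gives $|\phi-\phi'|\le C\delta+4k/d\le C\delta$.

Both $\phi I+M$ and $\phi I+M'$ are therefore within $C\delta$ of $\widehat\Phi$ in the mixed norm, and both have spectral norm at most $3$. Expanding $(x-\phi)^j$ and applying Lemma B.1(ii) to each of them gives
$$
\|M^j-M'^j\|_{\rm mix}\le C\delta,\qquad1\le j\le2k.\tag{B.2}
$$

By Lemma B.1(iv), $|\operatorname{Tr}K^j-\operatorname{Tr}K'^j|\le C\delta^{1/(2k)}$ for $j\le k$. Newton's identities express the determinant as a polynomial in these traces. For small $\delta$, we conclude that $|\det K'|\ge|\det K|/2$. Hence the polynomial
$$
g(x)=1-\frac{\det(K-xI_k)\det(K'-xI_k)}{\det K\,\det K'}
$$
has degree $2k$ and bounded coefficients.

We have $g(0)=0$ and $g(K)=g(K')=I_k$. Therefore $g(M)=P$ and $g(M')=\widehat U\widehat U^\top$. By (B.2), $\|\widehat U\widehat U^\top-P\|_{\rm mix}\le C\delta$, and Lemma B.1(iii) completes the proof. ∎

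*Proof of Proposition 4.2.* Let $\vartheta_1,\dots,\vartheta_k$ be the principal angles between the ranges of $U$ and $\widehat U$. For a suitable orthogonal matrix $\mathcal O$,
$$
\eta^2:=\|\widehat U-U\mathcal O\|_F^2=2\sum_l(1-\cos\vartheta_l)\le2k\|\widehat U\widehat U^\top-UU^\top\|^2 .
$$
It suffices to prove $\ell(\hat s,s)\le C\eta^2$, and we may assume that $(2+\sqrt k)\eta<1/2$.

The $i$th row of $U\mathcal O$ is $w_io_{s(i)}$, where $o_1,\dots,o_k$ are orthonormal and $\sum_{i\in\mathcal V_l}w_i^2=1$. Each community $\mathcal V_l$ therefore contains a node $j$ with $\|\hat u_j-w_jo_l\|_2\le\eta w_j$. For this node, $\operatorname{dist}(o_l,\mathbb R\hat u_j)\le\eta$.

These $k$ rows have cost at most $(1+\sqrt k)^2\eta^2$ in Step 4 of the algorithm. By the triangle inequality, the minimising subspaces satisfy
$$
\sum_iw_i^2\operatorname{dist}(o_{s(i)},\mathcal L_{\hat s(i)})^2\le(2+\sqrt k)^2\eta^2<1/4.\tag{B.3}
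$$
Consequently, each $o_l$ is at distance less than $1/2$ from some $\mathcal L_{\pi(l)}$.

For any line $\mathcal L$ and any $l\ne m$, we have $\operatorname{dist}(o_l,\mathcal L)^2+\operatorname{dist}(o_m,\mathcal L)^2\ge1$. Thus $\pi$ is a permutation. Moreover, every node with $\hat s(i)\ne\pi(s(i))$ contributes at least $3w_i^2/4\ge c/d$ to (B.3). This proves the claim. ∎

*Proof of Proposition 5.1.* In the submodel, $D=(d-2)I$ and
$$
Q=\psi_1I+\psi_2(\mathbf Z\mathbf Z^\top-I)/(d-2).
$$
This matrix is symmetric with eigenvalues in $[c,C]$, and the stationary law is $N(0,(2Q)^{-1})$.

Let $s_0$ label the nodes by parity, and put $m=\lfloor d/8\rfloor$. For $v\in\{0,1\}^m$, obtain $s_v$ from $s_0$ by exchanging the labels of $2j-1$ and $2j$ whenever $v_j=1$.

If $v$ and $v'$ differ in one coordinate, then $H=Q_{v'}-Q_v$ has at most $4d$ nonzero entries, so $\|H\|_F^2\le C/d$. The Kullback–Leibler divergence between the two stationary laws is at most $C\|H\|_F^2$. By Girsanov's theorem, the rest of the path adds
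$$
\tfrac12\,\mathbb E_v\int_0^T\|H\mathbf Y_t\|_2^2\,dt\le CT/d.
$$
The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). For testing $v$ against $v'$, this is at least $ce^{-CT/d}$.

Relabel $\hat s$ so that it agrees with $s_0$ on at least half of the nodes. The opposite labelling then differs from every $s_v$ on at least $d/2-2m\ge m$ nodes. Therefore
$$
d\,\ell(\hat s,s_v)\ge\sum_{j=1}^m\mathbf 1\{\hat s(2j)\ne s_v(2j)\}.
$$
Take expectations and average over $v$, pairing the vectors that differ only in coordinate $j$. Each term of the sum has average expectation at least $ce^{-CT/d}$. Since $m\ge d/16$, the result follows. ∎
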